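\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FPD}{\texttt{FPD}}
\newcommand{\NMT}{\texttt{FPD\_NMT}}
\newcommand{\OLD}{\texttt{FPD\_OLD}}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\gap}{gap}

\title{The Worst-Case Refinement Cost of Nonmonotone Front Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the Armijo line searches that Mansueto's nonmonotone Front Descent method starts at points with stationarity measure below $-\eps$. The problems are bound-constrained, with $m\ge2$ objectives having values in $[0,1]$ and $L$-Lipschitz gradients. The monotone method performs $O(\eps^{-m})$ such searches. With memory $M\ge1$, initial stepsize $\alpha_0>2/L$ and constant tolerance $\eps$, the worst case of the nonmonotone method has exact order $M\eps^{-(2m-1)}$. With vanishing tolerances, the factor $M$ becomes $q^{mM}$, where $q=1+(\alpha_0L-2)/(2\gamma)$ and $\gamma$ is the Armijo constant. The lower bounds use nonconvex problems in two variables, which depend on $\eps$ and $M$, and process the points from the least to the most stationary, with ties broken by age. The cost falls to $O(M\eps^{-m})$ if $\alpha_0\le2/L$, or if the reference set is built from the oldest stored list instead of the one with the smallest hyper-volume.
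\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 90C29 $\cdot$ 90C30 $\cdot$ 90C60

\section{Introduction}

We study the cost of approximating the Pareto front of
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
where $m\ge2$ and $\Omega\subseteq\R^n$ is a box. We write $\mathcal F_L$ for the class of such problems in which $F(\Omega)\subseteq[0,1]^m$ and every $\nabla f_j$ is $L$-Lipschitz on $\Omega$.

Front Descent methods \cite{LM,LMP} maintain a list of nondominated points. They \emph{refine} each point by an Armijo search along a common descent direction \cite{FS}, and then \emph{explore} along partial descent directions. Mansueto \cite{Man} gave a projected version, \FPD{}, and a nonmonotone version, \NMT{}. The latter carries the max-type rule of \cite{GLL} over to sets: among the last $M+1$ lists, the one of smallest hyper-volume supplies the benchmarks for sufficient decrease. He proved convergence to stationarity along a subsequence and observed that fewer function evaluations were needed per processed point. It is natural to ask how small the total number of refinement steps can be guaranteed to be.

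Earlier work suggests that memory should not affect the exponent. For single-point methods, nonmonotone rules retain the monotone order of complexity under standard conditions \cite{CST,GS,PG,DTV}. For methods that update a list, upper bounds follow from counting hyper-volume increments \cite{CDGR,LMP,CDLL}. The same count shows that \FPD{} refines $O(\eps^{-m})$ points with stationarity measure $\theta<-\eps$ in an entire run, however long its lists are. (Without constraints, $|\theta|$ is half the squared norm of the descent direction.)

We show that no such bound holds for \NMT{}, and we determine the bound that does. Let $P\le\infty$ bound the length of the lists, let $\sigma_k$ be the stationarity tolerance at iteration $k$, and put
\begin{equation}\label{eq:q}
q=1+\frac{\alpha_0L-2}{2\gamma},
\end{equation}
where $\alpha_0$ is the initial stepsize and $\gamma$ the Armijo constant. On $\mathcal F_L$, the worst-case number of searches started at points with $\theta<-\eps$ is as follows.
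\begin{center}
\begin{tabular}{ll}
\toprule
\FPD{} & $O(\eps^{-m})$\\
\NMT{}, $\alpha_0L\le2$ & $O(M\eps^{-m})$\\
\NMT{}, $\alpha_0L>2$, $\sigma_k\equiv\eps$ & exact order $M\,\eps^{-m}\min\{P,\eps^{1-m}\}$\\
\NMT{}, $\alpha_0L>2$, $\sigma_k\to0$ & exact order $q^{mM}\eps^{-m}\min\{P,\eps^{1-m}\}$\\
Variant that selects the oldest list & $O(M\eps^{-m})$\\
\bottomrule
\end{tabular}
\end{center}
Our main results are the two lower bounds. They hold for small $\eps$ and $P\ge m+15$, when points are processed by nondecreasing $\theta$ and ties are broken as in Assumption~\ref{ass:order}. The instances are nonconvex and depend on $\eps$, $M$, $P$ and the tolerances. Exploration steps are not counted, since they need not cease in either method.

The loss comes from the interaction between points. One point can dominate the outcome of many refinement steps, which are then filtered out. That point can next move uphill, as long as it beats a single benchmark. The resulting list has a small hyper-volume and therefore becomes the reference. Of all the work done, only the progress of one point survives.

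Section~\ref{sec:alg} recalls the algorithms. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:concl} discusses what remains open. An interpolation lemma is proved in the appendix.

\section{The Nonmonotone Front Descent Framework}\label{sec:alg}

Vector inequalities, strict or not, are componentwise, and $\one$ is the vector of ones. A point $y$ \emph{weakly dominates} $x$ if $F(y)\le F(x)$, and \emph{dominates} it if also $F(y)\ne F(x)$. For a finite set $X$, let $\nd(X)$ be its set of nondominated points and let $U(X)=F(X)+\R^m_+$. The hyper-volume of $X$ is the volume of $\{y\in U(X):y\le\zeta\}$. In \cite{Man}, the reference point $\zeta$ is the componentwise maximum of $F$ over the points generated so far.

For $\emptyset\ne I\subseteq\{1,\ldots,m\}$, let $v^I(x)$ and $\theta^I(x)$ be the minimizer and the minimum of
\[
\max_{j\in I}\nabla f_j(x)^\top v+\tfrac12\|v\|^2\quad\text{subject to }x+v\in\Omega.
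\]
We omit $I$ when it is the full set. We put $\Theta(X)=\min_{x\in X}\theta(x)$ and $D(x)=\max_j\nabla f_j(x)^\top v(x)$. Comparing $v(x)$ with $\lambda v(x)$ for $\lambda\in[0,1]$ gives
\begin{equation}\label{eq:D}
D(x)\le\theta(x)\le0,\qquad \|v(x)\|^2\le|D(x)|.
\end{equation}

The parameters of \NMT{} are $\alpha_0\in(0,1]$, $\delta,\gamma\in(0,1)$, $M\ge1$ and $\sigma_k\ge0$. Stepsizes are taken from $\{\alpha_0\delta^i:i=0,1,\ldots\}$. To \emph{insert} a point is to add it to the working list $\hat X^k$ and delete the points it dominates. The method starts from a finite list $X^0\subset\Omega$ of mutually nondominated points and from $C^{-1}=\emptyset$. Iteration $k$ has three steps.
\begin{enumerate}
\item Select a list $X^{l(k)}$ of smallest hyper-volume among $X^i$, $\max\{0,k-M\}\le i\le k$. Let $\bar C^k=\nd(X^{l(k)}\cup C^{k-1})$. The \emph{reference set} $C^k$ consists of $\bar C^k$ and the points of $X^k$ that weakly dominate no point of $\bar C^k$. Set $\hat X^k=C^k$.
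\item Take the points $x\in X^k$ in turn, skipping those dominated by a point of the current $\hat X^k$.
\begin{enumerate}
\item \emph{Refinement.} If $\theta(x)\ge-\sigma_k$, let $z=x$. Otherwise perform a \emph{search}: let $z=x+\alpha v(x)$, with the largest stepsize such that
\begin{equation}\label{eq:armijo}
F(z)\le F(c)+\gamma\alpha D(x)\one
\end{equation}
for some \emph{benchmark} $c$. The benchmarks are the points $c\in\hat X^k$ with $F(x)\le F(c)$, or $x$ itself if there are none. In both cases, insert $z$.
\item \emph{Exploration.} For each nonempty proper subset $I$ with $\theta^I(z)<0$, if $z$ is still in $\hat X^k$, insert $z+\alpha v^I(z)$. Here $\alpha$ is the largest stepsize for which no point of $\hat X^k$ weakly dominates the new point.
\end{enumerate}
\item Select a list $\bar X^k$ of smallest hyper-volume among $\hat X^k$ and $X^i$, $\max\{0,k-M+1\}\le i\le k$. Set $X^{k+1}=\nd(\hat X^k\cup\bar X^k)$.
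\end{enumerate}
We keep the two standing assumptions of \cite{Man}.

\begin{assumption}\label{ass:man}
For every $k$, (a) the first point taken in Step 2 minimizes $\theta$ over $X^k$, and (b) $\bar X^k=X^{l(k+1)}$.
\end{assumption}

The monotone method \FPD{} uses $C^k=X^k$, the benchmark $c=x$, and $X^{k+1}=\hat X^k$. We also consider a variant, \OLD{}, that uses $l(k)=\max\{0,k-M\}$ and $\bar X^k=X^{l(k+1)}$. It computes no hyper-volumes. Comparing with an iterate of fixed age is the idea of late acceptance in local search \cite{BB}.

In both nonmonotone methods, $U(\hat X^k)$ only grows during iteration $k$, and
\begin{equation}\label{eq:incl}
U(X^{l(k)})\cup U(C^{k-1})\subseteq U(C^k)\subseteq U(\hat X^k)\subseteq U(X^{k+1}).
\end{equation}
Assumption~\ref{ass:man}(b) also gives $U(C^k)\subseteq U(X^k)$, so no point of $C^k$ dominates a point of $X^k$. It follows that $C^k$, and $\hat X^k$ at all times, consist of mutually nondominated points, and that all stepsizes are well defined \cite[Proposition 2, Lemmas 2 and 3]{Man}. These facts do not depend on how $l(k)\in[k-M,k]$ is selected.

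\begin{definition}
An \emph{$\eps$-search} is a search in Step 2(a) started at a point with $\theta(x)<-\eps$. We denote their number at iteration $k$ by $n_k$, and call the iteration \emph{busy} if $n_k\ge1$. The \emph{refinement cost} of a finite or infinite run is $W_\eps=\sum_kn_k$.
\end{definition}

When $\sigma_k\equiv\eps$, every search is an $\eps$-search.

\section{Upper Bounds on the Refinement Cost}\label{sec:upper}

In this section the problem belongs to $\mathcal F_L$, and
\[
t=\gamma\eps\min\Big\{\alpha_0,\frac{2\delta(1-\gamma)}{L}\Big\},\qquad V(X)=\operatorname{vol}\big(U(X)\cap[0,2]^m\big)\le2^m.
\]
The proofs never use the minimality of the selected hyper-volume. Where they refer to iterations past the end of a finite run, we prolong the run with any selection satisfying Assumption~\ref{ass:man}.

\begin{lemma}\label{lem:search}
Suppose that a search from $x$ returns $z$ with stepsize $\alpha$ and benchmark $c$, and let $s=\gamma\alpha|D(x)|$. Then $c$ is not dominated by any point of the current $\hat X^k$, and
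\[
F(x)\le F(c),\qquad F(z)\le F(c)-s\one,\qquad F(z)\le F(x)+(q-1)s\one.
\]
For an $\eps$-search, $t\le s\le1$.
\end{lemma}
\begin{proof}
The benchmark either belongs to $\hat X^k$ or is the point $x$, which was not skipped. This gives the first claim. The first two inequalities hold by definition. By \eqref{eq:D}, every $\alpha\le\alpha_0$ satisfies
\[
f_j(x+\alpha v(x))\le f_j(x)+\alpha|D(x)|\,(\alpha L/2-1)\quad\text{for all }j.
\]
This gives the third inequality. It also shows that \eqref{eq:armijo} holds whenever $\alpha\le2(1-\gamma)/L$, so $s\ge t$ if $\theta(x)<-\eps$. Finally, $s\le1$ because the objectives have values in $[0,1]$.
\end{proof}

The next result is the usual hyper-volume count \cite{CDGR,LMP}. It applies whenever the progress of an iteration is eventually recorded in the reference set.

\begin{proposition}\label{prop:good}
For any tolerances, \FPD{} satisfies $W_\eps\le(2/t)^m$. The bound $W_\eps\le(M+1)(2/t)^m$ holds for \OLD{}, and for \NMT{} if $\alpha_0L\le2$.
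\end{proposition}
\begin{proof}
By Lemma~\ref{lem:search}, an $\eps$-search adds to $U(\hat X^k)$ the open cube with corners $F(c)-t\one$ and $F(c)$, which was disjoint from it. Hence $V(X^{k+1})\ge V(C^k)+n_kt^m$. For \FPD{} we sum over $k$.

For \OLD{} we have $l(k+M+1)=k+1$. For \NMT{} with $\alpha_0L\le2$ we have $q\le1$, so $F(z)\le F(x)$ in every search and the sets $U(X^k)$ increase with $k$. In both cases $V(C^{k+M+1})\ge V(C^k)+n_kt^m$, and we sum again.
\end{proof}

For the rest of this section we consider \NMT{} with $\alpha_0L>2$, so that $q>1$.

\begin{lemma}\label{lem:width}
For every $k$, $n_k\le2m(2q+2)^m(2/t)^{m-1}$.
\end{lemma}
\begin{proof}
Fix $S\in(0,1]$ and consider the searches of iteration $k$ with $S\le s<2S$. To each of them attach the componentwise maximum $b=\max\{F(x),F(z)+s\one\}$. Lemma~\ref{lem:search} gives
\[
b\le F(c),\qquad F(x)\le b\le F(x)+2qS\one.
\]
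If a later search had $\|b'-b\|_\infty<S$, its benchmark would satisfy $F(c')\ge b'>b-s\one\ge F(z)$ and would be dominated. The vectors $b$ are therefore $S$-separated in the maximum norm.

Partition $\R^m$ into the cells $S(i+[0,1)^m)$, $i\in\mathbb Z^m$. By separation, at most $(2q+2)^m$ of these searches have $F(x)$ in a given cell. Since the points of $X^k$ are mutually nondominated, $F(X^k)$ meets at most one cell on each diagonal $i+\mathbb Z\one$. It thus meets at most $m(1/S+1)^{m-1}\le m(2/S)^{m-1}$ cells. Summing over $S=t,2t,4t,\ldots$ proves the claim.
\end{proof}

The following lemma makes the backward argument of \cite{GLL} quantitative for sets.

\begin{lemma}\label{lem:busy}
If $\sigma_k\equiv\eps$, at most $(M+1)(2/t)^m$ iterations are busy. For arbitrary tolerances, at most $\frac{2q}{q-1}\,q^{mM}(2/t)^m$ are busy.
\end{lemma}
\begin{proof}
We may assume $t\le1$. Fix $k$ and define, for $i\ge k$,
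\[
\gap(x)=\min_{y\in C^k}\max_j\big(f_j(y)-f_j(x)\big),\qquad a_i=\max_{x\in X^i}\gap(x).
\]
If $\gap(x)\ge a>0$, the open cube with corners $F(x)$ and $F(x)+a\one$ misses $U(C^k)$. By \eqref{eq:incl},
\begin{equation}\label{eq:gain}
V(C^{k'})\ge V(C^k)+a^m\quad\text{if } l(k')\ge k,\ a\in(0,1]\text{ and }a_{l(k')}\ge a.
\end{equation}
Consider a search at iteration $i\ge k$. Its benchmark is nondominated and $U(C^k)\subseteq U(\hat X^i)$, so $\gap(c)\ge0$. Lemma~\ref{lem:search} then gives $\gap(z)\ge s$ and
\[
\gap(x)\le\gap(z)+(q-1)s\le q\gap(z).
\]
A point of $X^i$ at which no search starts is weakly dominated by a point of $X^{i+1}$. Consequently:
\begin{itemize}
\item $a_{i+1}\ge t$ if iteration $i$ is busy;
\item $a_{i+1}\ge a_i$ if iteration $i$ has no search;
\item $a_{i+1}\ge a_i/q$ whenever $a_i\ge0$.
\end{itemize}

Suppose that $\sigma_i\equiv\eps$ and that $k$ is busy. Then $a_i\ge t$ for all $i>k$. By \eqref{eq:gain}, $V(C^{k+M+1})\ge V(C^k)+t^m$. Summing over the busy $k$ gives the first bound.

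For the second bound, let $k$ be a multiple of $M+1$. Suppose that the block $\{k,\ldots,k+M\}$ contains $b\ge1$ busy indices, the first being $i_1$. Let $l=l(i_1+M+1)>i_1$, and let $i$ be the last busy index of the block below $l$. The integers strictly between $i$ and $l$, together with the $b-1$ busy indices of the block after $i_1$, are distinct elements of $\{i_1+1,\ldots,i_1+M\}$. Hence $l-i-1\le M-(b-1)$, and $a_l\ge tq^{b-1-M}$. Using \eqref{eq:gain} and $q^b\ge b(q-1)$, we get
\[
V(C^{k+2M+2})-V(C^k)\ge t^mq^{-mM}q^{b-1}\ge b\,\frac{q-1}{q}\,t^mq^{-mM}.
\]
Over all blocks, the left-hand sides add up to at most $2\cdot2^m$.
\end{proof}

Since also $n_k\le|X^k|$, the last two lemmas give the following result.

\begin{theorem}\label{thm:upper}
Let $\alpha_0L>2$ and let Assumption~\ref{ass:man} hold. There is a constant $\overline c$, depending only on $m,L,\alpha_0,\gamma,\delta$, such that every run of \NMT{} on a problem in $\mathcal F_L$, with lists $X^k$ of at most $P\le\infty$ points, satisfies
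\begin{enumerate}
\item[(i)] $W_\eps\le\overline c\,M\eps^{-m}\min\{P,\eps^{1-m}\}$ if $\sigma_k\equiv\eps$;
\item[(ii)] $W_\eps\le\overline c\,q^{mM}\eps^{-m}\min\{P,\eps^{1-m}\}$ for arbitrary tolerances.
\end{enumerate}
\end{theorem}

\section{Matching Lower Bounds}\label{sec:lower}

The algorithm leaves some choices open. We fix them by extending Assumption~\ref{ass:man}(a) to the whole list.

\begin{assumption}\label{ass:order}
Step 2 takes the points by nondecreasing $\theta$, and among ties the most recently generated first. Step 2(b) scans the subsets in a fixed, arbitrary order. Ties between hyper-volumes go to the oldest list.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\alpha_0L>2$, and let Assumption~\ref{ass:order} hold. There are $\underline c,\eps_0>0$, depending only on $m,L,\alpha_0,\gamma$, with the following property. Let $M\ge1$, $0<\eps\le\eps_0$ and $m+15\le P\le\infty$, and let the tolerances be as in (i) or (ii) below. Then there are a problem in $\mathcal F_L$ on a compact box in $\R^2$, a list $X^0$ and an integer $K$ such that the first $K$ iterations of \NMT{} satisfy Assumption~\ref{ass:man}, have $|X^k|\le P$, and give
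\begin{enumerate}
\item[(i)] $W_\eps\ge\underline c\,M\eps^{-m}\min\{P,\eps^{1-m}\}$ if $\sigma_k\equiv\eps$;
\item[(ii)] $W_\eps\ge\underline c\,q^{mM}\eps^{-m}\min\{P,\eps^{1-m}\}$ if $\sigma_k\to0$.
\end{enumerate}
The searches start at pairwise distinct points. In case (i), $\Theta(X^k)<-\eps$ for every $k<K$.
\end{theorem}

Thus storing past evaluations does not avoid the cost. In case (i), stopping at the first $\eps$-stationary list does not avoid it either.

As in \cite{CGT}, we prescribe a run and then interpolate it. Until the proof of Theorem~\ref{thm:lower} we use a normalized setting: $\Omega=\R^2$, the initial stepsize is $1$, and the Lipschitz constant is $h>2$. We put $\kappa=h/2-1$, so that $q=1+\kappa/\gamma$. After relabeling the objectives, the first subset $I_1$ scanned in Step 2(b) does not contain $1$.

\subsection{Prescribing the points found by exploration}

\begin{definition}
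Fix $\eta>0$. A point $x$ is \emph{flat} if all gradients vanish there. It has \emph{type} $(g,\Delta)$ if $D(x)=-g$, $\theta(x)=-g/2$, and its \emph{outputs} $z=x+v(x)$ and $z'=z+v^{I_1}(z)$ satisfy
\[
F(z)=F(x)+\Delta\one,\qquad F(z')=F(z)-\eta\one.
\]
\end{definition}

A flat point generates no new points. If the search from a point of type $(g,\Delta)$ accepts the unit step, then $z$ is inserted and at once replaced by $z'$. This ends the exploration from $z$.

A \emph{request} consists of a value in $\R^m$ and a label, which is either ``flat'' or a type. The next lemma provides stationary \emph{carrier} points whose exploration steps deliver any batches of small requests on schedule. Its proof is in the appendix.

\begin{lemma}\label{lem:real}
There are $\rho\in(0,1/10]$ and $g_0,\Gamma>0$, depending only on $h$, with the following property. Let $J,K\ge1$ and $0<\eta\le\rho/K$. Let $B^0,\ldots,B^K$ be batches of at most $J$ requests each, with values in $[-2\rho,2\rho]^m$ and with types satisfying $\eta\le g\le g_0$ and $-g\le\Delta\le\kappa g$.

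Then there are a map $F:\R^2\to[-\Gamma,\Gamma]^m$ with $h$-Lipschitz gradients, distinct points with the requested values and labels, and carriers $\xi_{\nu,k}$, for $1\le\nu\le2J$ and $0\le k\le K$, such that the following hold. We identify each request with its point.
\begin{enumerate}
\item[(a)] $\theta(\xi_{\nu,k})=0$ and $F(\xi_{\nu,k})=\beta_{\nu,k}(-1,1,0,\ldots,0)-k\eta\one$. Here $\beta_{\nu,k}=\frac14+\frac{\nu\rho}{2J}$ if $\nu+k$ is even, and $\beta_{\nu,k}=\frac12+\frac{\nu\rho}{2J}$ otherwise.
\item[(b)] For $k<K$, one or two subsets $I$ have $\theta^I(\xi_{\nu,k})<0$. The unit step along one of the directions $v^I(\xi_{\nu,k})$ reaches $\xi_{\nu,k+1}$. The other, if present, reaches a point of $B^{k+1}$. Every point of $B^{k+1}$ is reached for exactly one $\nu$.
\end{enumerate}
\end{lemma}

\subsection{The hard instance}

Fix $R\in\{1,\ldots,M\}$, an integer delay $k_*\ge0$ and $\tau>0$. Define
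\[
d=\frac{\tau}{q^R-1},\qquad H=\tau+d\le\frac{q\tau}{q-1},\qquad N=\Big\lfloor\frac{\rho}{2d}\Big\rfloor,\qquad N_0=\Big\lfloor\frac{\rho}{2H}\Big\rfloor.
\]
We take $\tau$ small enough, in terms of $h$ and $\gamma$ only, that $H\le\min\{\rho/2,\gamma g_0\}$. Fix a nonempty set $Q\subseteq\{1,\ldots,N_0\}^{m-1}$ and let $J=|Q|+2$.

The run has one cycle of $M+1$ iterations for each $u\in\{1,\ldots,N\}^m$, taken in the lexicographic order $\prec$. We write $u^-$ and $u^+$ for the predecessor and successor of $u$. Cycle $u$ begins at iteration $k_u$, where $k_{\one}=k_*$ and $k_{u^+}=k_u+M+1$. We set $K=k_*+(M+1)N^m$.

In each cycle, a \emph{wall} of $|Q|$ points is refined and then covered by a single point, which retreats to the value $\pi_u=-du$. The retreat passes through the values
\[
\phi_{u,r}=\pi_u-d\big(q^{\min\{R,\,M+1-r\}}-1\big)\one,\qquad 1\le r\le M+1.
\]
Thus $\phi_{u,r}=\pi_u-\tau\one$ for $r\le M+1-R$, and $\phi_{u,M+1}=\pi_u$. To describe the wall, let $\lambda_{\one}=0$, let $\lambda_u=(\pi_{u^-})_1$ for $u\ne\one$, and put
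\[
\Delta_u=\lambda_u-(\pi_u)_1+\tau\in\{\tau,H\},\qquad \omega_{u,w}=(\lambda_u,2Hw)\in\R^m\quad(w\in Q).
\]
Choose numbers $g_{u,w}\in(\Delta_u,\Delta_u/\gamma)$ that increase strictly with $w$ in the lexicographic order.

The batches before $k_*$ are empty. The others are listed below by their \emph{nominal values}, with wall points in increasing order of $w$.
\begin{itemize}
\item $B^{k_u}$ contains a flat point of value $\pi_{u^-}$ (omitted for $u=\one$), a flat point $c_u$ of value $\pi_u+d\one$, and wall points $x_{u,w}$, $w\in Q$, of value $\omega_{u,w}$ and type $(g_{u,w},-\Delta_u)$.
\item For $1\le r\le M-R$, $B^{k_u+r}$ contains a flat point of value $\phi_{u,r}$, and wall points of value $\omega_{u,w}-\Delta_u\one$ and type $(g_{u,w},0)$, $w\in Q$.
\item For $M-R<r\le M$, $B^{k_u+r}$ is a single point of value $\phi_{u,r}$ and type $(g,\kappa g)$, where $g=dq^{M-r}/\gamma$.
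\item $B^K$ is a single flat point of value $\pi_{N\one}$.
\end{itemize}
For $1\le r\le M+1$, the first point of $B^{k_u+r}$ has nominal value $\phi_{u,r}$. We call it the \emph{leader} of the batch. All nominal values lie in $[-\rho,\rho]^m$, and all types satisfy $\min\{\tau,d\}\le g\le g_0$.

Number the requests consecutively, batch by batch and in the order listed. The actual value of the $i$-th request is its nominal value minus $2i\eta\one$. We choose $\eta>0$ last, as small as needed, and apply Lemma~\ref{lem:real}.

We call the requested points and their outputs \emph{scripted}. For a scripted point or a carrier $x$, the nominal value $\tilde F(x)$ is obtained from $F(x)$ by dropping the terms in $\eta$. For small $\eta$, every strict inequality between two nominal coordinates also holds for the actual ones. Hence, if $x$ is requested later than $y$, or later than the point of which $y$ is an output, then
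\begin{equation}\label{eq:ties}
\tilde F(x)\le\tilde F(y)\ \Longrightarrow\ F(x)<F(y),\qquad\quad F(y)\le F(x)\ \Longrightarrow\ \tilde F(y)<\tilde F(x).
\end{equation}
The first two coordinates show that a carrier is incomparable with every scripted point. Two carriers are comparable only if they have the same $\nu$ and the same parity of $k$, and then the later one dominates.

Let $G^k$ be the set of carriers with second index $k-1$ or $k$. Let $A_u$ be the set of leaders that close the cycles before $u$; they are flat and have nominal values $\pi_{u'}$, $u'\prec u$. The intended lists are $Y^k=G^k$ for $k<k_*$, and
\[
Y^k=G^k\cup\nd(A_u\cup B^k)\qquad\text{for }k_u\le k\le k_u+M+1.
\]
The two definitions of $Y^{k_{u^+}}$ agree.

\begin{lemma}\label{lem:static}
For small $\eta$, the following hold.
\begin{enumerate}
\item[(a)] For $k_u\le k\le k_u+M+1$, no point of $B^k$ is weakly dominated by another point of $A_u\cup B^k$.
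\item[(b)] For $1\le r\le M$, the list $Y^{k_u+r}$ has a strictly larger hyper-volume than $Y^{k_u}$ and $Y^{k_u+M+1}$, for every reference point with $F(c_{\one})\le\zeta\le\one$.
\item[(c)] $|Y^k|\le5|Q|+m+10$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Within a batch, no point has a nominal value less than or equal to that of an earlier point. Indeed, the wall points are the only requests with a positive second coordinate; $w'\succ w$ excludes $w'\le w$; and $\pi_{u^+}+d\one\le\pi_u$ would mean $u^+\ge u+\one$, which is impossible for $m\ge2$.

By \eqref{eq:ties}, it remains to exclude $\tilde F(y)<\tilde F(x)$ for $x\in B^k$ and an earlier $y\in A_u\cup B^k$. For $k=k_{\one}$, all first nominal coordinates are zero. Otherwise we may write $k=k_u+r$ with $1\le r\le M+1$. The leader and the wall points then have first nominal coordinate $(\phi_{u,r})_1$, which is the minimum over $A_u\cup B^k$. The only other possibility for $x$ is $c_{u^+}$. In that case $\tilde F(y)=\pi_{u'}$ with $u'\preceq u$, whereas $\pi_{u'}<\pi_{u^+}+d\one$ would force $u'\ge u^+$.

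(b) Every point of $A_u\cup B^{k_u}\cup B^{k_u+M+1}$ has a nominal value at least $\pi_{u'}$ for some $u'\preceq u$. For $c_{u^+}$, obtain $u'$ by subtracting $1$ from a coordinate of $u^+$ that exceeds $1$. For the other points outside $A_u$, take $u'=u$. The carriers of $Y^{k_u+r}$ take all the nominal values that carriers have, and its leader satisfies $\phi_{u,r}\le\pi_u-(q-1)d\one$.

In nominal values, the region dominated by $Y^{k_u+r}$ therefore contains the regions dominated by the other two lists. It also contains the open cube with corners $\pi_u-(q-1)d\one$ and $\pi_u$, which lies below $\zeta$. The other two regions miss this cube, because their scripted points have first coordinate at least $(\pi_u)_1$ and carriers have a positive second coordinate. The nominal hyper-volumes thus differ by at least $((q-1)d)^m$. The actual ones converge to the nominal ones as $\eta\to0$, uniformly in $\zeta$.

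(c) An initial lexicographic segment of $\{1,\ldots,N\}^m$ has at most $m$ componentwise maximal elements. By \eqref{eq:ties}, $|\nd(A_u)|\le m$. Moreover $|G^k|\le4J$ and $|B^k|\le J$.
\end{proof}

\begin{lemma}\label{lem:run}
Let Assumption~\ref{ass:order} hold, and suppose that $\sigma_k<g/2$ for all $k\ge k_*$ and all types used. Started from $X^0=Y^0$, \NMT{} satisfies Assumption~\ref{ass:man} and produces $X^k=Y^k$ for $k\le K$. At iteration $k<K$, it starts a search exactly at the nonflat points of $B^k$.
\end{lemma}
\begin{proof}
We first identify the list selected among $Y^i$, $\max\{0,k-M\}\le i\le k$. If this window contains an index below $k_*$, its oldest list consists of carriers only. The dominated region of that list is contained in those of the others, so it is selected. Otherwise, Lemma~\ref{lem:static}(b) shows that $Y^{k_u}$ is selected when $k_u\le k\le k_u+M$, and that $Y^K$ is selected when $k=K$. The lemma applies because $c_{\one}$ has been generated and all scripted points and carriers have values below $\one$.

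We now argue by induction on $k$, assuming $X^k=Y^k$. We also show that
\begin{equation}\label{eq:ref}
\text{the scripted part of $C^k$ is }\nd(A_u\cup B^{k_u})\quad\text{for }k=k_u+r,\ 0\le r\le M.
\end{equation}
For $k<k_*$, the sets $X^k$ and $C^k$ contain only carriers, and only the last two parts of the proof are needed.

\emph{Step 1.} Suppose that $r=0$ and $u\ne\one$. The selected list contains the leader of nominal value $\pi_{u^-}$. By \eqref{eq:ties}, it dominates all scripted points of $C^{k-1}$ outside $A_u$, which gives \eqref{eq:ref}. Suppose that $r=0$ and $u=\one$. Then either $k=0$ and $C^0=Y^0$, or $\bar C^k$ contains only carriers and all of $B^k$ is added to it.

For $r\ge1$, the scripted parts of $\bar C^k$ and $C^{k-1}$ coincide. Every point of $B^k$ dominates $c_u$ or some $x_{u,w}$, so none is added. The points of $A_u\cap X^k$ already lie in $\bar C^k$, because the leader of $B^k$ dominates all of $B^{k_u}\setminus A_u$. This proves \eqref{eq:ref}. By Lemma~\ref{lem:static}(a), $C^k$ contains $c_u$ and every $x_{u,w}$.

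\emph{Step 2, scripted points.} The nonflat points of $B^k$ are taken first, since all other points of $X^k$ have $\theta=0$.

If $r\le M-R$, they are wall points and are taken in decreasing order of $w$. The outputs for an index $w'\succ w$ have nominal value $\omega_{u,w'}-\Delta_u\one$, which exceeds $\omega_{u,w}$ by at least $H$ in some coordinate. Hence $x_{u,w}$ is still in $\hat X^k$ when the wall point $x$ of index $w$ is taken. Since $F(x)\le F(x_{u,w})$, the point $x$ is not skipped and $x_{u,w}$ is a benchmark. The unit step is accepted, because
\[
F(x+v(x))\le F(x_{u,w})-\Delta_u\one\le F(x_{u,w})-\gamma g_{u,w}\one.
\]
The nominal value of the outputs is at least $\pi_u-\tau\one=\phi_{u,r+1}$.

If $r>M-R$, the only nonflat point is the leader, and $c_u$ is a benchmark for it. Its outputs have nominal value
\[
\phi_{u,r}+(q-1)dq^{M-r}\one=\phi_{u,r+1}=\tilde F(c_u)-\gamma g\one.
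\]
The leader is requested after $c_u$, so \eqref{eq:armijo} holds for the actual values, with the unit step.

The flat points of $X^k$ are skipped or inserted again. Outside $A_u$, their nominal values are at least $\phi_{u,r+1}$, and so are those of the scripted points of $C^k$. By \eqref{eq:ties}, each scripted point that enters $\hat X^k$ in any of these ways lies in $A_u$ or is dominated by the leader of $B^{k+1}$. By Lemma~\ref{lem:static}(a), none of them weakly dominates a point of $B^{k+1}$.

\emph{Step 2, carriers.} The carrier $\xi_{\nu,k}$ is nondominated and is taken before $\xi_{\nu,k-1}$. Its exploration inserts $\xi_{\nu,k+1}$ with the unit step. This point dominates $\xi_{\nu,k-1}$, which is therefore skipped. The point of $B^{k+1}$ assigned to $\xi_{\nu,k}$, if any, is also inserted with the unit step, by the previous paragraph and Lemma~\ref{lem:static}(a). Neither insertion removes $\xi_{\nu,k}$. Thus all of $B^{k+1}$ is inserted, and Step 2 ends with $\hat X^k=Y^{k+1}$.

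\emph{Step 3.} The candidates form the window ending at $k+1$, so Assumption~\ref{ass:man}(b) holds. The selected list is $Y^{k+1}$, $Y^{k_u}$ or an earlier list of carriers. Each of its points belongs to $Y^{k+1}$ or is dominated by a point of $Y^{k+1}$. Hence $X^{k+1}=Y^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the normalized instance with $h\le\alpha_0L$, set
\[
F^\circ(x)=\tfrac12\one+\tfrac1{2\Gamma}F\big(\sqrt{2\Gamma/\alpha_0}\;x\big).
\]
This map has values in $[0,1]^m$ and $L$-Lipschitz gradients. Steps of size $\alpha_0$ for $F^\circ$ correspond to unit steps for $F$. Condition \eqref{eq:armijo} for these steps, dominance and hyper-volume comparisons are preserved, while $\theta$ is divided by $2\Gamma\alpha_0$.

Let $\Omega$ be a square containing $x$ and all the points $x+v^I(x)$, for each of the finitely many points $x$ in the rescaled run. The constraint then changes no direction. Choose
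\[
\tau=4\Gamma\alpha_0\eps,\qquad |Q|=\min\big\{\lfloor(P-m-10)/5\rfloor,\ N_0^{m-1}\big\}.
\]
The smallness condition on $\tau$ defines $\eps_0$. By Lemma~\ref{lem:static}(c), the lists have at most $P$ points. A point of type $(g,\Delta)$ with $g>\tau$, in particular every wall point, has $\theta<-\eps$ after rescaling. Whenever Lemma~\ref{lem:run} applies, we therefore have
\begin{equation}\label{eq:count}
W_\eps\ge(M-R+1)\,|Q|\,N^m,\qquad N\ge\frac{\rho(q-1)}{4q\tau}\,q^R,\qquad N_0\ge\frac{\rho(q-1)}{4q\tau}.
\end{equation}

For (i), take $h=\min\{\alpha_0L,3\}$, with $\kappa$ and $q$ computed from this $h$, and take $R=1$ and $k_*=0$. The nonflat leaders have $g=\tau/\kappa\ge2\tau$. All types thus have $g>\tau$, and Lemma~\ref{lem:run} applies. Every batch before $B^K$ contains a nonflat point, so $\Theta(X^k)<-\eps$ for $k<K$.

For (ii), take $h=\alpha_0L$ and $R=M$. Choose $k_*$ so that $4\Gamma\alpha_0\sigma_k<\min\{\tau,d\}$ for all $k\ge k_*$. Lemma~\ref{lem:run} applies again.

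In both cases \eqref{eq:count} gives the stated bound. The requested points are distinct, and at most one search starts at each of them.
\end{proof}

The exponential effect of the memory is also visible in the number of nonstationary lists.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower} and Assumption~\ref{ass:man}, suppose that $\sigma_k\to0$ and $\sigma_k\le\eps$ for all $k$. Then the worst-case number over $\mathcal F_L$ of indices $k$ with $\Theta(X^k)<-\eps$ has exact order $q^{mM}\eps^{-m}$. This order is attained by finite runs with lists of at most $m+15$ points.
\end{corollary}
\begin{proof}
The first point taken in Step 2 is never skipped. By Assumption~\ref{ass:man}(a), the indices in question are therefore the busy ones. Lemma~\ref{lem:busy} gives the upper bound. Theorem~\ref{thm:lower}(ii) with $P=m+15$ gives the lower bound, since $n_k\le P$.
\end{proof}

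\begin{remark}
Lemma~\ref{lem:static}(b) rests on a strict inclusion between dominated regions. Theorem~\ref{thm:lower} therefore remains true if the hyper-volume is replaced by any indicator that depends only on $U(X)$, increases strictly with it, and is continuous in the objective vectors. The loss is due to selecting the worst stored list, whichever such indicator defines ``worst''.
\end{remark}

\section{Conclusions}\label{sec:concl}

On $\mathcal F_L$, the worst-case refinement cost of \NMT{} changes character at $\alpha_0L=2$. Up to this threshold it is $O(M\eps^{-m})$. Above it, one stored list already raises the exponent from $m$ to $2m-1$. With vanishing tolerances, the dependence on the memory is moreover exponential, with base $q^m$. For the values $\alpha_0=1$ and $\gamma=10^{-4}$ used in \cite{Man}, the choice $L=3$ gives $q=5001$. Selecting the oldest stored list removes both effects and still permits uphill steps.

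These worst-case results do not conflict with the experiments in \cite{Man}. Our instances are nonconvex, their boxes grow as $\eps$ decreases, their initial lists contain the carriers, and no crowding-distance heuristic is applied. It remains open whether a similar separation holds for convex problems, or for every processing order allowed by Assumption~\ref{ass:man}. We have not tested \OLD{} numerically.

\appendix
\section{Supplementary Mathematical Proofs}

We use the extension theorem of Wells \cite{Wells} and Le Gruyer \cite{LG}; see also \cite[Section 3.4]{THG}. Suppose that a value $f$ and a gradient $p$ are prescribed at each point $x$ of a subset of $\R^n$. These data extend to a function on $\R^n$ with $h$-Lipschitz gradient if and only if every two triples $(x,f,p)$ and $(x',f',p')$ satisfy
\begin{equation}\label{eq:wells}
\big|f'-f-\tfrac12(p+p')^\top y\big|+\frac1{4h}\|p'-p\|^2\le\frac h4\|y\|^2,\qquad y=x'-x.
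\end{equation}
Recall also that, without constraints, $-v^I(x)$ is the element of least norm in the convex hull of $\{\nabla f_j(x):j\in I\}$, and $\theta^I(x)=-\|v^I(x)\|^2/2$.

\begin{proof}[Proof of Lemma~\ref{lem:real}]
\emph{Ideal data.} For $i=0,1,2$, call $\xi\in\mathbb Z^2$ a \emph{site of class $i$} if $\xi_1-\xi_2\equiv i\pmod 6$, and give it the value $\frac i4(-1,1,0,\ldots,0)$. At a site of class 1, set $\nabla f_1=-e_1$ and $\nabla f_2=\chi e_1$, where the switch $\chi\in\{0,1\}$ may vary between sites. At a site of class 2, set $\nabla f_2=-e_2$. All other gradients are zero.

We check \eqref{eq:wells} with $h$ replaced by $2$. Only $f_1$ and $f_2$ need attention. Denote the left-hand side by $E$. We always have
\[
E\le|f'-f|+\|y\|_\infty+\tfrac14\le\|y\|+\tfrac34,
\]
which suffices if $\|y\|^2\ge8$. Otherwise $|y_1-y_2|\le3$, so $y_1-y_2$ equals the difference of the classes. We may take this difference to be nonnegative. The possibilities are as follows.
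\begin{itemize}
\item $y=\pm(1,1)$. The values agree, and either the gradients agree or one of them vanishes. Hence $E\le1$.
\item $y=(1,0)$ or $(0,-1)$. Here $|f'-f|=\frac14$, and $\frac12(p+p')^\top y$ equals $0$ or $2(f'-f)$. Hence $E\le\frac14+\frac14$.
\item $y=(2,1)$ or $(-1,-2)$. The general estimate gives $E\le\frac14+2+\frac14$.
\item $y=(1,-1)$, $(2,0)$ or $(0,-2)$. For $f_1$, $E=\frac12$. For $f_2$, we have $f'-f=\frac12$ and $\frac12(p+p')^\top y\in[0,1]$, so $E\le\frac12+\frac18$.
\end{itemize}
In each case $E\le\|y\|^2/2$.

For the given $h>2$, inequality \eqref{eq:wells} thus holds between distinct sites with slack at least $(h-2)\|y\|^2/4$. Now move the two points by at most $\rho$, change the gradients by at most $\rho$, and change the values by at most $3\rho$. Since $\|y\|\ge1$, both sides change by $O(h\rho\|y\|^2)$, with an absolute constant. We fix $\rho\le1/10$, depending only on $h$, so that \eqref{eq:wells} survives all such changes.

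\emph{Carriers.} Let $\xi_{\nu,0}=(6\nu+1,0)$ for even $\nu$ and $\xi_{\nu,0}=(6\nu+2,0)$ for odd $\nu$. Obtain $\xi_{\nu,k+1}$ from $\xi_{\nu,k}$ by adding $e_1$ at a site of class 1 and $e_2$ at a site of class 2. These sites are all distinct. Keep their gradients and give them the values in (a), a change of at most $2\rho$.

For each $k<K$, exactly $J$ of the carriers $\xi_{\nu,k}$ have class 1. Assign a different one to each request of $B^{k+1}$, set its switch to $1$, and place the request at the site $\xi_{\nu,k}-e_1$ of class 0. Set all other switches to $0$, and place $B^0$ at unused sites of class 0.

At a site of class 1, $\theta^I<0$ only for $I=\{1\}$, with direction $e_1$, and, if $\chi=1$, for $I=\{2\}$, with direction $-e_1$. At a site of class 2, $\theta^I<0$ only for $I=\{2\}$, with direction $e_2$. This gives (a) and (b).

\emph{Requests.} For a flat request we only change the value at its site. For a request of type $(g,\Delta)$ at a site $x$, let $a=\Delta/g\in[-1,\kappa]$ and define
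\[
\psi_1(y)=-\sqrt g\,y_1+(1+a)y_1^2+\mu y_2^2,\qquad \psi_j(y)=\psi_1(y)+y_2\big(y_2-T\sqrt g\big)\quad(j\ge2),
\]
where $\mu=-\big(a(1+2a)^2+\eta/g\big)/T^2$. Choose $T$, depending only on $h$, so large that $|\mu|\le\kappa$. All the Hessians then have norm at most $2+2\kappa=h$. Let
\[
z=x+\sqrt g\,(1,0),\qquad z'=x+\sqrt g\,(-2a,T).
\]
At $x$, $z$ and $z'$, prescribe for $f_j$ the value and gradient of the quadratic $\psi_j(\cdot-x)$ plus the $j$-th requested value.

At $x$ the gradients are $\sqrt g\,(-1,0)$ for $j=1$ and $\sqrt g\,(-1,-T)$ for $j\ge2$. Hence $v(x)=z-x$, $D(x)=-g$ and $\theta(x)=-g/2$. At $z$, every objective $j\ge2$ has gradient $\sqrt g\,(1+2a,-T)$. Since $1\notin I_1$, we get $v^{I_1}(z)=z'-z$. Finally, for all $j$,
\[
\psi_j(z-x)=ag=\Delta,\qquad \psi_j(z'-x)=g\big(a+a(1+2a)^2+\mu T^2\big)=\Delta-\eta.
\]
Thus $x$ has the requested type.

\emph{Extension.} Choose $g_0$, depending only on $h$, so that these three points lie within $\rho$ of $x$, their gradients have norm at most $\rho$, and their values lie within $\rho$ of the requested one. Data attached to distinct sites satisfy \eqref{eq:wells} by the choice of $\rho$. Data attached to the same site satisfy it because they come from a quadratic with $h$-Lipschitz gradient. We can therefore extend each objective to $\R^2$.

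Every point of the plane is within distance $3$ of a site, where $|f_j|\le1$ and $\|\nabla f_j\|\le1$. Hence $|f_j|\le\Gamma=4+9h/2$ everywhere.
\end{proof}

\end{document}
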